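# Sharp factorization complexity of deterministic methods for implicitly constrained least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Once the state is eliminated from a PDE-constrained least-squares problem, every evaluation of the objective requires a system solve. Onwunta and Royer proved that $\mathcal O(\epsilon_g^{-2}\log\epsilon_R^{-1})$ state and adjoint solves suffice to bring the residual below $\epsilon_R$ or the scaled gradient below $\epsilon_g$. Such solves can be traded for matrix-vector products by using an older factorization of the state Jacobian as a preconditioner.

We determine how far this trade can go for deterministic black-box methods in unrestricted dimension. Our problems satisfy affine-invariant derivative bounds with a fixed, sufficiently large constant. Their initial residual is at most $\Delta$, and their state Jacobian varies at relative rate at most $\omega$. Given $K\epsilon_g^{-2}$ products, the optimal worst-case number of factorizations is
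$$(2+o(1))\,\frac{\omega(\Delta-\epsilon_R)}{\epsilon_g\ln K},$$
provided that $K\to\infty$, $\epsilon_g\ln K\to0$, $\epsilon_R\le\Delta/2$ and $\ln(\Delta/\epsilon_R)=K^{o(1)}$. The constant $2$ becomes $1$ for symmetric positive definite Jacobians with condition number at most $\kappa$, where $K^3\le\kappa\le\exp(K^{o(1)})$. A gradient method attains these bounds, and the matching examples are linear in the state.

## 1 Introduction

Least-squares problems governed by a state equation $c(y,u)=0$ are common in optimal control and parameter identification. The reduced formulation treats the state $y$ as a function of the control $u$, and obtains derivatives from linear systems with the state Jacobian $c_y$ [11]. For a discretized PDE, this matrix is large and ill-conditioned. Factorizing it typically costs much more than multiplying it by a vector or solving with existing factors.

For this reason, algorithms often keep a factorization for several iterations. The idea goes back at least to Shamanskii [16], and it underlies lazy Hessian updates [9] and ball oracles for convex functions with stable Hessians [5]. In a similar spirit, one-shot methods [10] and warm-started bilevel methods [12] replace exact state and adjoint solves by a few inner iterations.

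Worst-case analysis of implicitly constrained least squares was initiated by Onwunta and Royer [14]. Using the scaled gradient test of [6], they bound the numbers of state and adjoint solves by $\mathcal O(\epsilon_g^{-2}\log\epsilon_R^{-1})$. Unconstrained problems are a special case, so the exponent $2$ cannot be lowered when solves are the only source of information [3]. Related lower bounds cover Polyak–Łojasiewicz functions [18] and Gauss–Newton methods [17]. These results charge a single price for every linearization. Lower bounds on matrix-vector products, on the other hand, are known for a fixed linear system [7, 13]. The conclusion of [14] suggests combining evaluation bounds with the cost of linear algebra, but we know of no result that quantifies the trade between factorizations and products in this setting.

This paper gives that trade-off with its leading constant, for deterministic methods and under the affine-invariant smoothness assumptions of Section 2. For small $\epsilon_g$, we show that $\mathcal O(\epsilon_g^{-1})$ factorizations suffice, independently of $\epsilon_R$, while the number of products keeps the order of the iteration bound in [14]. We then show that little more can be gained in high dimension. With a budget of $K\epsilon_g^{-2}$ products, the number of factorizations decreases only like $1/\ln K$, and Theorem 4.2 identifies it up to a factor $1+o(1)$ in the regime stated in the abstract. The formula is a ratio of two lengths. The scaled gradient test allows the iterates to travel a distance $(\Delta-\epsilon_R)/\epsilon_g$, and a factorization stays useful over a distance $\ln K/(2\omega)$. Our examples attain both lengths at once, against every deterministic method.

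Section 2 introduces the problem classes, the cost model and our algorithm. Section 3 contains the upper bounds. Section 4 builds the worst-case examples and derives the optimal trade-off, and Section 5 discusses its scope.

## 2 Implicit constraints with reusable factorizations

Let $R:\mathbb R^{n_y}\times\mathbb R^n\to\mathbb R^{n_R}$ and $c:\mathbb R^{n_y}\times\mathbb R^n\to\mathbb R^{n_y}$, and set $J=\frac12\|R\|^2$. All norms are Euclidean or induced by Euclidean norms. We consider
$$\min_{u\in\mathbb R^n}\ \hat J(u):=\tfrac12\|\hat R(u)\|^2,\qquad \hat R(u):=R(y(u),u),\qquad c(y(u),u)=0.$$
As in [6, 14], the goal is a control $u$ such that
$$\|\hat R(u)\|\le\epsilon_R\qquad\text{or}\qquad\|\nabla\hat J(u)\|\le\epsilon_g\|\hat R(u)\|. \tag{1}$$

### 2.1 Problem classes and cost model

Our first assumption is essentially [14, Assumption 2.1].

**Assumption 2.1.** The map $R$ is $C^1$, and $J$ and $c$ are $C^2$. For every $u$, the equation $c(y,u)=0$ has a unique solution $y(u)$, and $A(u):=c_y(y(u),u)$ is invertible.

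To work with approximate states, we also need bounds near the feasible set.

**Assumption 2.2.** For some $M\ge1$:

1. $\nabla J$ and $\nabla\hat J$ are $M$-Lipschitz continuous;
2. $\|y'(u)\|=\|A(u)^{-1}c_u(y(u),u)\|\le M$ for all $u$;
3. $\|A(u)^{-1}c''(y,u)[\xi,\xi']\|\le M\|\xi\|\|\xi'\|$ whenever $\|y-y(u)\|\le1$.

**Assumption 2.3.** For some $\Delta,\omega>0$, the starting point satisfies $\|\hat R(u_0)\|\le\Delta$, and
$$\|A(u)^{-1}A'(u)[s]\|\le\omega\|s\|\qquad\text{for all }u,s.$$

The last inequality already follows from Assumption 2.2 with $\omega=M\sqrt{1+M^2}$. We name its constant because it governs the number of factorizations. It is an analogue of quasi-self-concordance [2].

These assumptions are affine invariant in the sense of [8]: multiplying $c$ by a constant invertible matrix does not affect them. In particular, they put no bound on the condition number of $A(u)$.

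Let $\mathcal P_2$ be the class of problems, of all dimensions, that satisfy Assumptions 2.1–2.3 with given $M,\omega,\Delta$. Given $\kappa\ge1$, let $\mathcal P_1$ be the subclass in which $c_y(y,u)$ is symmetric positive definite for $\|y-y(u)\|\le1$, and $A(u)$ has condition number at most $\kappa$. The index $\nu\in\{1,2\}$ of $\mathcal P_\nu$ will be the leading constant in our bounds.

A method knows the class, the dimensions, $u_0$ and the tolerances. It learns about the problem through two kinds of calls, both allowed at infeasible points.

- A **product call** submits $(y,u)$ and vectors $\xi,\lambda$. It returns $R$, $\nabla J$, $c$, $c'\xi$ and $(c')^{\mathrm T}\lambda$ at $(y,u)$.
- A **factorization call** submits $(y,u)$. It returns $y(u)$, together with the values and the full Jacobian matrices of $R$ and $c$ at both $(y,u)$ and $(y(u),u)$.

Computations with the returned data are unrestricted. Hence one factorization call provides a state solve, the output of the adjoint procedure [14, Algorithm 1], and the matrix $A(u)^{-1}$. We write $F$ for the number of factorization calls and $B$ for the number of product calls.

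### 2.2 Algorithmic framework

Let $\mathcal L(y,u,\lambda)=J(y,u)+\lambda^{\mathrm T}c(y,u)$. Algorithm 1 takes steps of the same form as [14, Algorithm 2] with a zero model Hessian. After each step, it corrects the state and the adjoint once, using an operator $X(y,u)$ such that
$$\|I-X(y,u)\,c_y(y,u)\|\le\tau. \tag{2}$$
Lemma 3.2 builds this operator from product calls and a stored matrix $P$.

**Algorithm 1: Gradient method with factorization reuse**

*Input:* $u_0$, a radius $d>0$, and parameters $\theta\in(0,\frac1{10}]$ and $\tau\in(0,\frac12]$.

Make a factorization call at $u_0$. Set $\bar u=u_0$, $P=A(u_0)$, $y_0=y(u_0)$ and $\lambda_0=-P^{-\mathrm T}\nabla_yJ(y_0,u_0)$. For $k=0,1,\dots$:

1. Compute $\rho_k=\|R(y_k,u_k)\|$ and $g_k=\nabla_u\mathcal L(y_k,u_k,\lambda_k)$.
2. If $\rho_k\le(1-\theta)\epsilon_R$ or $\|g_k\|\le(1-2\theta)\epsilon_g\rho_k$, return $u_k$.
3. Set $s_k=-\dfrac{\theta\epsilon_g\rho_k}{M}\,\dfrac{g_k}{\|g_k\|}$ and $u_{k+1}=u_k+s_k$.
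4. If $\|u_{k+1}-\bar u\|>d$, make a factorization call at $u_{k+1}$, and set $\bar u=u_{k+1}$ and $P=A(\bar u)$.
5. Set $y_{k+1}=y_k-X(y_k,u_{k+1})\,c(y_k,u_{k+1})$.
6. Set $\lambda_{k+1}=\lambda_k-X(y_{k+1},u_{k+1})^{\mathrm T}\,\nabla_y\mathcal L(y_{k+1},u_{k+1},\lambda_k)$.

## 3 Complexity analysis

Assumptions 2.1–2.3 hold throughout this section. We first bound the cost of one iteration, and then the number of calls of each kind.

### 3.1 Cost of an iteration

**Lemma 3.1.** Let $u,u',\lambda$ be arbitrary, and suppose that $\delta:=\|y-y(u)\|\le1$. Then:

(a) $\|\nabla J\|\le\sqrt M\|R\|$, and both $\|R\|$ and $\|\hat R\|$ are $\sqrt M$-Lipschitz;

(b) $\|A(u)^{-1}A(u')-I\|\le e^{\omega\|u-u'\|}-1$;

(c) $\|A(u)^{-1}c_y(y,u)-I\|\le M\delta$, and the gradient of $\mathcal L$ in $(y,u)$ satisfies
$$\|\nabla\mathcal L(y,u,\lambda)-\nabla\mathcal L(y(u),u,\lambda)\|\le M\bigl(1+\|A(u)^{\mathrm T}\lambda\|\bigr)\delta;$$

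(d) $\|\nabla_u\mathcal L(y(u),u,\lambda)-\nabla\hat J(u)\|\le M\|\nabla_y\mathcal L(y(u),u,\lambda)\|$.

**Proof.** A nonnegative function $f$ with $M$-Lipschitz gradient satisfies $\|\nabla f\|^2\le2Mf$. Thus $\sqrt{2f+a}$ is $\sqrt M$-Lipschitz for every $a>0$, and letting $a\to0$ gives (a).

For (b), put $s=u'-u$ and $Z(t)=A(u)^{-1}A(u+ts)$. Then $Z(0)=I$ and $\|Z'(t)\|\le\omega\|s\|\|Z(t)\|$, so Grönwall's inequality applies.

Integrating Assumption 2.2(3) gives $\|A(u)^{-1}(c'(y,u)-c'(y(u),u))\|\le M\delta$, which implies (c). Finally, at a feasible point, $\nabla\hat J=\nabla_u\mathcal L+y'(u)^{\mathrm T}\nabla_y\mathcal L$ for every $\lambda$. This gives (d). ∎

The next lemma measures how a factorization ages. Set $L_2=1$ and $L_1=1+\ln\kappa$.

**Lemma 3.2.** Consider a problem in $\mathcal P_\nu$. Suppose that $P=A(\bar u)$, $\|u-\bar u\|\le d$ and $\|y-y(u)\|\le1/(2M)$. There is an operator $X$ satisfying (2) such that $X$ and $X^{\mathrm T}$ can each be applied with
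$$\mathcal O\bigl(L_\nu\,e^{\nu\omega d}\ln(2/\tau)\bigr)$$
product calls and solves with $P$ or $P^{\mathrm T}$. The hidden constant is absolute.

**Proof.** Let $T=P^{-1}c_y(y,u)$. By Lemma 3.1(b,c),
$$\|T\|\le\tfrac32e^{\omega d},\qquad\|T^{-1}\|\le2e^{\omega d}.$$
For $0<a<b$, the scaled Chebyshev polynomial $q(t)=1-t\pi(t)$ of degree $l$ satisfies $|q|\le2\exp(-2l\sqrt{a/b})$ on $[a,b]$ [15].

If $\nu=2$, take $[a,b]=[\frac14e^{-2\omega d},\frac94e^{2\omega d}]$ and $X=\pi(T^{\mathrm T}T)T^{\mathrm T}P^{-1}$. Then $I-Xc_y=q(T^{\mathrm T}T)$, and $l=\lceil\frac32e^{2\omega d}\ln(2/\tau)\rceil$ suffices.

If $\nu=1$, then $P^{1/2}TP^{-1/2}$ is symmetric positive definite, with spectrum in $[a,b]=[\frac12e^{-\omega d},\frac32e^{\omega d}]$. For $X=\pi(T)P^{-1}$, we get
$$\|I-Xc_y\|=\|q(T)\|\le\sqrt\kappa\,\max_{[a,b]}|q|.$$
Hence $l=\lceil e^{\omega d}\ln(2\sqrt\kappa/\tau)\rceil$ suffices. ∎

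### 3.2 Factorization complexity

Write $r_k=\|\hat R(u_k)\|$. We first study an iteration at which
$$|\rho_k-r_k|\le\theta r_k,\qquad\|g_k-\nabla\hat J(u_k)\|\le\theta\epsilon_gr_k. \tag{3}$$
When (1) fails, a Łojasiewicz inequality holds at the current point. The classical length argument [1] then charges each step to the decrease of the residual norm.

**Lemma 3.3.** Let $\epsilon_g\le1$, and suppose that (3) holds. If Algorithm 1 returns $u_k$, then $u_k$ satisfies (1). Otherwise, $r_k\ge(1-2\theta)\epsilon_R$, $r_{k+1}\ge(1-2\theta)r_k$, and
$$r_k-r_{k+1}\ \ge\ (1-5\theta)\epsilon_g\|s_k\|\ \ge\ \frac{\theta\epsilon_g^2}{3M}\,r_k. \tag{4}$$

**Proof.** If $\rho_k\le(1-\theta)\epsilon_R$, then $r_k\le\epsilon_R$. If $\|g_k\|\le(1-2\theta)\epsilon_g\rho_k$, then
$$\|\nabla\hat J(u_k)\|\le[(1-2\theta)(1+\theta)+\theta]\,\epsilon_gr_k\le\epsilon_gr_k.$$

Suppose that neither test holds. Then $r_k\ge(1-2\theta)\epsilon_R$ and $\|g_k\|\ge(1-3\theta)\epsilon_gr_k$. Moreover,
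$$(1-\theta)\theta\epsilon_gr_k\le M\|s_k\|\le2\theta\epsilon_gr_k,$$
so Lemma 3.1(a) gives $r_{k+1}\ge(1-2\theta)r_k$. By Lipschitz continuity of $\nabla\hat J$,
$$r_k(r_k-r_{k+1})\ge\hat J(u_k)-\hat J(u_{k+1})\ge\|s_k\|\Bigl(\|g_k\|-\theta\epsilon_gr_k-\tfrac M2\|s_k\|\Bigr)\ge(1-5\theta)\epsilon_gr_k\|s_k\|.$$
Both inequalities in (4) follow, since $\theta\le\frac1{10}$. ∎

We now show that a fixed inner accuracy $\tau$ maintains (3). As in [12], the reason is that the inner solves are warm-started.

**Lemma 3.4.** There exist $\tau\in(0,\frac12]$ and $\bar\epsilon\in(0,1]$, depending only on $M,\omega,\Delta,\theta$, with the following property. If $\epsilon_g\le\bar\epsilon$, then (3) holds at every iteration, and Lemma 3.2 applies in Steps 5 and 6.

**Proof.** In this proof, $C$ denotes constants that depend only on $M,\omega,\Delta$. We take $\bar\epsilon\le\min\{1,1/(8M\Delta)\}$ and define
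$$\delta_k=\|y_k-y(u_k)\|,\qquad a_k=\|\nabla_y\mathcal L(y(u_k),u_k,\lambda_k)\|.$$
For a constant $\beta\in(0,1]$ chosen below, we prove by induction that
$$r_k\le\Delta,\qquad\delta_k+a_k\le\beta\epsilon_gr_k. \tag{5}$$
This holds for $k=0$, because $\delta_0=a_0=0$.

Assume (5). Then $\|A(u_k)^{\mathrm T}\lambda_k\|\le a_k+\sqrt Mr_k\le C$, and Lemma 3.1 gives
$$|\rho_k-r_k|\le C\beta r_k,\qquad\|g_k-\nabla\hat J(u_k)\|\le C\beta\epsilon_gr_k.$$
We fix $\beta$ so that these bounds imply (3). If the algorithm continues, then $\frac45r_k\le r_{k+1}\le r_k$ by Lemma 3.3, and $M\|s_k\|\le\epsilon_gr_k$.

Consider Step 5. Write $y^+=y(u_{k+1})$ and $A^+=A(u_{k+1})$. We have
$$\delta:=\|y_k-y^+\|\le\delta_k+M\|s_k\|\le2\epsilon_gr_k\le\frac1{4M},$$
so Lemma 3.2 applies. With $c$, $c_y$ and $X$ evaluated at $(y_k,u_{k+1})$, Taylor's formula gives
$$c=c_y(y_k-y^+)+A^+z,\qquad\|z\|\le\tfrac M2\delta^2.$$
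Since $\|XA^+\|\le\|Xc_y\|\,\|c_y^{-1}A^+\|\le3$, it follows that
$$\delta_{k+1}\le\tau\delta+2M\delta^2\le\min\{\delta,\ C(\tau+\epsilon_g)\epsilon_gr_k\}. \tag{6}$$
In particular, Lemma 3.2 also applies in Step 6.

By Lemma 3.1(b), $\|(A^+-A(u_k))^{\mathrm T}\lambda_k\|\le C\|s_k\|$. The Lipschitz continuity of $\nabla J$ and $y(\cdot)$, together with Lemma 3.1(c), then yields
$$\|\nabla_y\mathcal L(y_{k+1},u_{k+1},\lambda_k)\|\le a_k+C\|s_k\|+C\delta_{k+1}\le C\epsilon_gr_k.$$
Step 6 multiplies this vector by $(I-Xc_y)^{\mathrm T}$, now evaluated at $(y_{k+1},u_{k+1})$. Therefore
$$\|\nabla_y\mathcal L(y_{k+1},u_{k+1},\lambda_{k+1})\|\le C\tau\epsilon_gr_k.$$
This bounds $\|c_y^{\mathrm T}\lambda_{k+1}\|$ by $C$, and hence $\|(A^+)^{\mathrm T}\lambda_{k+1}\|\le2\|c_y^{\mathrm T}\lambda_{k+1}\|\le C$. Lemma 3.1(c) now gives $a_{k+1}\le C\tau\epsilon_gr_k+C\delta_{k+1}$.

Combining this with (6), we obtain
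$$\delta_{k+1}+a_{k+1}\le C(\tau+\epsilon_g)\epsilon_gr_{k+1}.$$
The induction closes once $\tau$ and $\bar\epsilon$ satisfy $C(\tau+\bar\epsilon)\le\beta$. ∎

These lemmas give our upper bound.

**Theorem 3.1.** Let $\eta\in(0,1]$ and $\theta=\eta/18$, and take $\tau,\bar\epsilon$ from Lemma 3.4. Suppose that $0<\epsilon_g\le\bar\epsilon$, $0<\epsilon_R\le\Delta/2$ and $d>0$. On every problem in $\mathcal P_\nu$, Algorithm 1 returns a point satisfying (1), with
$$F\le1+\frac{(1+\eta)(\Delta-\epsilon_R)}{\epsilon_gd},\qquad B\le C_\eta L_\nu\,e^{\nu\omega d}\,\epsilon_g^{-2}\ln\frac\Delta{\epsilon_R}.$$
The constant $C_\eta$ depends only on $M,\omega,\Delta,\eta$. The bound on $B$ also holds for the number of solves with stored factors.

**Proof.** By Lemmas 3.3 and 3.4, the algorithm stops at some iteration $\bar k$, and its output satisfies (1). The case $\bar k=0$ is trivial. Otherwise, $r_{\bar k}\ge(1-4\theta)\epsilon_R\ge\epsilon_R/2$, so (4) gives
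$$\bar k\le3M\theta^{-1}\epsilon_g^{-2}\ln(2\Delta/\epsilon_R).$$
Lemma 3.2 then bounds $B$.

Summing (4) and using $\epsilon_R\le\Delta-\epsilon_R$, we also find
$$\sum_{k<\bar k}\|s_k\|\le\frac{\Delta-(1-4\theta)\epsilon_R}{(1-5\theta)\epsilon_g}\le\frac{1+4\theta}{1-5\theta}\cdot\frac{\Delta-\epsilon_R}{\epsilon_g}\le(1+\eta)\frac{\Delta-\epsilon_R}{\epsilon_g}.$$
The iterates travel a distance greater than $d$ between consecutive factorization calls, which bounds $F$. ∎

For $\nu=2$ and $d=1/\omega$, the count $B$ has the order that [14, Corollary 3.1] gives for the number of solves. The count $F$ is only $\mathcal O(\epsilon_g^{-1})$, uniformly in $\epsilon_R$. Note that Assumption 2.2 asks for more than [14] does, since that work evaluates the problem only at feasible points.

## 4 Worst-case examples

Our examples consist of successive stages. In each stage, one control variable must travel a distance slightly larger than $d$. This motion turns part of the state Jacobian from the identity into an ill-conditioned matrix. The next stage can be found only by a new factorization, or by solving about $d/\epsilon_g$ systems with that matrix, one after another.

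We use three known devices: a variant of the nonconvex chain of [3], the insertion of linear chains between nonconvex links [4], and adaptively chosen rotations [3, 13]. The new ingredients are the matrix family below and the way the stages activate it.

### 4.1 A linear system that ages at the maximal rate

Let $\omega d\ge1$ and $m=\lceil e^{\nu\omega d}\rceil$. Let $S$ be the lower shift matrix of order $2m$. Put $H=S$ if $\nu=2$, and $H=\frac12(S+S^{\mathrm T})$ if $\nu=1$. For $s\ge0$, define the tridiagonal matrix
$$E(s)=\cosh(\omega s)\,I-\sinh(\omega s)\,H.$$

**Lemma 4.1.**

(a) $E(s)$ is invertible, $E(0)=I$, $E''=\omega^2E$ and $\|E^{-1}E'\|\le\omega$. If $\nu=1$, then $E(s)$ is symmetric with spectrum in $[e^{-\omega s},e^{\omega s}]$.

(b) There is a unit vector $v$ such that only the first entry of $E(d)v$ is nonzero. There is also a vector $w$ with $w_1=\dots=w_m=0$, $w^{\mathrm T}v=1$ and $\|w\|\le5e^8$.

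**Proof.** Since $\|H\|\le1$, the only claim in (a) that is not immediate is the bound on $E^{-1}E'$. Expanding the squares gives, for every $z$,
$$\|Ez\|^2-\omega^{-2}\|E'z\|^2=\|z\|^2-\|Hz\|^2\ge0.$$
Thus $\|E'E^{-1}\|\le\omega$, and the two factors commute.

For (b), let $q=e^{-\nu\omega d}\le1/e$ and $\vartheta=2\operatorname{artanh}q$. Then
$$m\vartheta\le(1+1/q)\,\frac{2q}{1-q^2}\le4.$$
If $\nu=2$, then $e^{-\vartheta}=\tanh(\omega d)$, and we take $v_j$ proportional to $e^{-(j-1)\vartheta}$. If $\nu=1$, then $\cosh\vartheta=\coth(\omega d)$, and we take $v_j$ proportional to $\sinh((2m+1-j)\vartheta)$. In both cases, $(E(d)v)_j=0$ for $j\ge2$.

Using $a\le\sinh a\le ae^a$ for $a\ge0$, we have in both cases
$$1\ \ge\ \frac{v_j}{v_1}\ \ge\ e^{-8}\,\frac{2m+1-j}{2m}.$$
Let $\tilde v$ be $v$ with its first $m$ entries set to zero. Then $\|\tilde v\|^2\ge e^{-16}mv_1^2/12$, while $1=\|v\|^2\le2mv_1^2$. So $w=\tilde v/\|\tilde v\|^2$ has the required properties. ∎

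### 4.2 A chain of hidden state equations

Fix parameters such that
$$0<\eta\le\tfrac1{250},\qquad0<\epsilon_g\le\tfrac{\eta\Delta}{1000},\qquad0<\epsilon_R<\Delta,\qquad d\ge\max\{1/\eta,\,1/\omega\}. \tag{7}$$
Set $\epsilon=\epsilon_g/\Delta$, $h=4\epsilon$, $D=d+2+\eta d$, and
$$N=\Bigl\lfloor\frac{\Delta-\epsilon_R}{(1+8\eta)\epsilon_gd}\Bigr\rfloor,\qquad Q=\Bigl\lfloor\frac{\eta^2d}{144\epsilon}\Bigr\rfloor-1.$$
There are $N$ stages, each with $Q$ linear systems. We assume $N\ge1$. Then
$$N\epsilon d\le1,\qquad(Q+1)h^2\le\frac{\eta^2\epsilon d}9,\qquad Q\ge\frac{\eta^2d}{288\epsilon}. \tag{8}$$

**Scalar functions.** Fix an odd $C^\infty$ function $\psi$ with $0\le\psi'\le3$, equal to $0$ on $[-\frac12,\frac12]$ and to $1$ on $[1,\infty)$. Define
$$\ell(a,b)=\psi(a)\bigl(2+\psi(a)\tanh b\bigr).$$
This function vanishes for $|a|\le\frac12$ and has bounded second derivatives. It also satisfies
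$$|\ell|\le3,\qquad0\le\ell_a\le12,\qquad\ell_b=\psi(a)^2/\cosh^2b.$$

Let $\sigma$ be the even function with $\sigma(0)=0$ and $\sigma'(t)=\psi(t)-\psi((t-d)_+)$ for $t\ge0$. Define further
$$\chi(t)=\psi\bigl((|t|-d-1)_+\bigr),\qquad\gamma(t)=\psi\Bigl(\frac{(|t|-d-2)_+}{\eta d}\Bigr),$$
$$\Gamma(t)=\int_0^t\psi(|s|/h)\,\bigl[1-\psi((|s|-D)_+)\bigr]\,ds.$$
These four functions are smooth and vanish near $0$. They have the following properties:

- $0\le\sigma\le d$ and $|\sigma'|\le1$;
- $\chi(t)\ne0$ implies $\sigma(t)=d$, and $\gamma(t)\ne0$ implies $\chi(t)=1$;
- $\gamma(t)=1$ for $|t|\ge D$, and $|\gamma'|\le3/(\eta d)$;
- $0\le\Gamma'\le1$, $\Gamma'(t)=1$ for $h\le|t|\le D$, and $|\Gamma|\le D+1\le(1+4\eta)d$.

**The constraint.** The control is $u=(t,x)$, with $t\in\mathbb R^{N+1}$ and $x=(x_{k,i})\in\mathbb R^{NQ}$. The starting point is $u_0=0$. The state consists of vectors $y_{k,i}\in\mathbb R^{2m}$, for $1\le k\le N$ and $1\le i\le Q$.

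With the cutoff $\zeta(x)=1-\psi(\|x\|/100)$, set
$$c_{k,i}(y,u)=E(\sigma(t_k))\,y_{k,i}-b_{k,i}(u)\,E(d)v,\qquad b_{k,i}(u)=\chi(t_k)\,\zeta(x/2)\,x_{k,i}. \tag{9}$$
Since $b_{k,i}\ne0$ forces $\sigma(t_k)=d$, we have
$$y_{k,i}(u)=b_{k,i}(u)\,v,\qquad c(y,u)=A(u)\,(y-y(u)), \tag{10}$$
where $A(u)$ is block diagonal with blocks $E(\sigma(t_k))$.

**The residual.** For $z\in\mathbb R^{NQ}$, use the conventions $x_{k,0}=h$ and $z_{k,Q+1}=t_{k+1}$. Define
$$\Psi_k=\sum_{i=1}^{Q+1}\ell\Bigl(\frac{x_{k,i-1}}h,\frac{z_{k,i}}h\Bigr),$$
$$\Phi(t,x,z)=h^2\tanh\frac{t_1}h+\sum_{k=1}^N\Bigl[(1+2\eta)\,\epsilon\,\Gamma(t_k)+h^2\gamma(t_k)\Psi_k\Bigr].$$
With $\Pi(x)=\frac9{10}+\frac1{10}\sqrt{1+\|x\|^2}$, the residual is the scalar
$$R(y,u)=\Delta\,\bigl[\Pi(x)-\zeta(x)\,\Phi(t,x,z)\bigr],\qquad z_{k,i}=w^{\mathrm T}y_{k,i}. \tag{11}$$
Each link $\ell$ is switched on by a control, not by a state. This prevents a method from running through the chain at infeasible points.

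At a feasible point with $\zeta(x)\gamma(t_k)\ne0$, (10) gives $z_{k,i}=x_{k,i}$ for $i\le Q$. Hence
$$\hat R(u)=\Delta\,\bigl[\Pi(x)-\zeta(x)\,\hat\Phi(t,x)\bigr],\qquad\hat\Phi(t,x):=\Phi(t,x,x). \tag{12}$$
By (7) and (8), the following bound holds for all arguments:
$$|\Phi|\le16\epsilon^2+N\epsilon d\Bigl[(1+2\eta)(1+4\eta)+\frac{\eta^2}3\Bigr]<(1+8\eta)N\epsilon d\le1-\frac{\epsilon_R}\Delta. \tag{13}$$

We first check that the example belongs to a class that does not depend on $d$ or on the tolerances, apart from the bound $\kappa$.

**Lemma 4.2.** There is $M_0$, depending only on $\omega$ and $\Delta$, such that the problem (9), (11) belongs to $\mathcal P_2$ whenever $M\ge M_0$. If moreover $\nu=1$ and $\kappa\ge e^{2\omega d}$, it belongs to $\mathcal P_1$.

**Proof.** Assumption 2.1 follows from (10), and $\hat R(0)=\Delta$. Lemma 4.1(a) and the block structure give
$$\|A^{-1}A'\|\le\omega,\qquad\|A^{-1}A''\|\le\omega^2+3\omega.$$
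They also give the symmetry and conditioning required for $\nu=1$. In particular, Assumption 2.3 holds.

The map $b$ is the product of a diagonal matrix with entries $\chi(t_k)$ and the vector $\zeta(x/2)x$. Both factors and their first two derivatives are bounded by absolute constants. The same is therefore true of $y'(u)$ and $y''(u)$. Differentiating (10) twice now gives Assumption 2.2(2,3).

It remains to bound the Hessians of $J$ and $\hat J$. By (8), each first partial derivative of $\Phi$ is $\mathcal O(\epsilon)$. There are $\mathcal O(NQ)=\mathcal O(\epsilon^{-2})$ of them, so $\|\nabla\Phi\|=\mathcal O(1)$.

Each variable occurs in at most one link of $\Psi_k$. Thus $h^2\Psi_k$, its gradient and its Hessian have norms $\mathcal O(Qh^2)$, $\mathcal O(h\sqrt Q)$ and $\mathcal O(1)$, respectively. All three are $\mathcal O(1)$ by (8), as are $\gamma'$, $\gamma''$ and $\epsilon\Gamma''$. Since each variable occurs in at most two stages, $\|\nabla^2\Phi\|=\mathcal O(1)$.

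Finally,
$$2J/\Delta^2=\Pi^2-2(\Pi\zeta)\Phi+\zeta^2\Phi^2.$$
The Hessian of $\Pi^2$ is bounded, and $\Pi\zeta$ and $\zeta^2$ are bounded together with two derivatives. The linear map $y\mapsto z$ has norm $\|w\|\le5e^8$. Hence $\|\nabla^2J\|=\mathcal O(\Delta^2)$, and the same argument applies to (12). ∎

Next, we show that the test (1) cannot be met without moving the last variable.

**Lemma 4.3.** If $t_{N+1}=0$, then $u=(t,x)$ does not satisfy (1).

**Proof.** By (13), $\hat R>\epsilon_R$ everywhere. Since $\hat R$ is scalar, it suffices to show that $f=\hat R/\Delta$ satisfies $\|\nabla f(u)\|>\epsilon$.

Suppose first that $\|x\|\ge1$. By (8),
$$\|\nabla_x\hat\Phi\|\le13h\sqrt{NQ}\le13\eta/3<0.02.$$
Also $\|\nabla\Pi\|>0.07$, $\|\nabla\zeta\|\le0.03$ and $|\hat\Phi|\le1$. Therefore $\|\nabla_xf\|>0.02>\epsilon$.

Now suppose that $\|x\|<1$, so that $f=\Pi-\hat\Phi$ near $u$. Let $k\le N+1$ be the first index with $|t_k|<D$. We use the bound $1/\cosh^2b\ge\frac25$ for $|b|\le1$.

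If $k\ge2$ and $|x_{k-1,i}|<h$ for some $i$, take the first such $i$. Then $\gamma(t_{k-1})=1$ and $\psi(x_{k-1,i-1}/h)^2=1$. Since $\ell_a\ge0$,
$$-\frac{\partial f}{\partial x_{k-1,i}}\ge\frac25h-\frac1{10}h>\epsilon.$$

In all other cases,
$$-\frac{\partial f}{\partial t_k}=\frac h{\cosh^2(t_k/h)}+\Bigl[(1+2\eta)\epsilon\,\Gamma'(t_k)+h^2\gamma'(t_k)\Psi_k\Bigr],$$
where the bracket is absent if $k=N+1$. If $|t_k|\le h$, then $\gamma'(t_k)=0$, and the right-hand side is at least $\frac25h>\epsilon$. If $h<|t_k|<D$, then $k\le N$ and $\Gamma'(t_k)=1$, while
$$|h^2\gamma'(t_k)\Psi_k|\le\frac{9(Q+1)h^2}{\eta d}\le\eta\epsilon.$$
The right-hand side is then at least $(1+\eta)\epsilon$. ∎

To describe what a call reveals, we arrange the coordinates of $(y,u)$ into an ordered list of groups. The first group is $t_1$. For $k=1,\dots,N$, the group $t_k$ is followed, for $i=1,\dots,Q$ in turn, by

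1. one group holding entries $m+1,\dots,2m$ of $y_{k,i}$;
2. entries $m,m-1,\dots,1$ of $y_{k,i}$, each as its own group;
3. the coordinate $x_{k,i}$.

After $x_{k,Q}$ comes $t_{k+1}$. Constraint values and multipliers are indexed like the state.

**Lemma 4.4.** Let $\tilde c(y,u)=c(y,u)-y$.

(a) Suppose that $(y,u)$, $\xi$ and $\lambda$ are supported in the first $j\ge1$ groups. Then $\nabla R$, $\tilde c$, $\tilde c'\xi$ and $(\tilde c')^{\mathrm T}\lambda$, evaluated at $(y,u)$, are supported in the first $j+1$ groups.

(b) Suppose that $(y,u)$ is supported in the groups before $t_{k+1}$. Then so is $y(u)$. At both $(y,u)$ and $(y(u),u)$, the vectors $\nabla R$ and $\tilde c$, and the nonzero rows and columns of $\tilde c'$, involve no group after $t_{k+1}$.

**Proof.** We start with (a). The matrices $E$ and $E'$ are tridiagonal. Multiplication by them or their transposes therefore adds at most one group to the support.

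The source term in (9) acts only on the first entry of block $(k,i)$. It vanishes when $x_{k,i}=0$, and its derivative along $\xi$ vanishes when the $x_{k,i}$ component of $\xi$ is also zero. In $(\tilde c')^{\mathrm T}\lambda$, the $x_{k,i}$ component can be nonzero only if $x_{k,i}\ne0$ or the first entry of $\lambda_{k,i}$ is nonzero. Here we use that the gradient of the cutoff is parallel to $x$. The $t_k$ component vanishes when $t_k=0$, because $\sigma$ and $\chi$ vanish near $0$.

For the residual, the $x_{k,i}$ component of $\nabla R$ vanishes when $x_{k,i}=0$. The $y_{k,i}$ component is a multiple of $\gamma(t_k)\psi(x_{k,i-1}/h)^2w$. It lies in the first group of that block, and it vanishes unless the preceding group is nonzero. The $t_{k+1}$ component vanishes when $x_{k,Q}=t_{k+1}=0$. This proves (a).

For (b), the functions $\sigma,\chi,\gamma,\Gamma$ vanish near $t_{k'}=0$ for every $k'>k$. Near $u$, the stages $k'>k$ thus contribute nothing to $\tilde c$, $y(\cdot)$ or $\Phi$. Their coordinates $x_{k',i}$ enter only through radial functions of $x$, whose corresponding partial derivatives vanish. ∎

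### 4.3 Optimal trade-off

We can now prove the lower bound. A method is called *correct* on a class if it returns a point satisfying (1) on every problem in that class.

**Theorem 4.1.** Let $M\ge M_0(\omega,\Delta)$, and let (7) hold. If $\nu=1$, suppose also that $\kappa\ge e^{2\omega d}$. Consider a deterministic method that is correct on $\mathcal P_\nu$ and always makes at most $F$ factorization calls and $B$ product calls. Then
$$F+\frac{288\,\epsilon_g}{\eta^2\Delta\,d\,e^{\nu\omega d}}\,B\ \ge\ \Bigl\lfloor\frac{\Delta-\epsilon_R}{(1+8\eta)\epsilon_gd}\Bigr\rfloor. \tag{14}$$
This holds even if the class is restricted to $C^\infty$ problems with one residual and a constraint that is linear in the state.

**Proof.** We may assume $N\ge1$. By (8), it suffices to prove $F+B/(Qm)\ge N$. Suppose that this fails.

For matrices $U$ and $V$ with orthonormal columns, consider the problem
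$$R^{U,V}(y,u)=R(U^{\mathrm T}y,V^{\mathrm T}u),\qquad c^{U,V}(y,u)=y+U\tilde c(U^{\mathrm T}y,V^{\mathrm T}u),$$
started at $0$. Its state is $Uy(V^{\mathrm T}u)$, its reduced residual is $\hat R(V^{\mathrm T}u)$, and its state Jacobian is $UA(V^{\mathrm T}u)U^{\mathrm T}+I-UU^{\mathrm T}$. The bounds of Lemma 4.2 are preserved, so this problem lies in $\mathcal P_\nu$.

We give each of $U$ and $V$ exactly $3(F+B)+1$ more rows than columns, and choose the columns while the method runs. Initially, only the column for $t_1$ is fixed. At a product call, we fix the columns of the next group. At a factorization call, we fix all columns up to and including the next coordinate of $t$.

Each new column is chosen orthogonal to the earlier columns and to all vectors submitted so far in the corresponding space, including those of the current call. The extra rows make this possible.

With this rule, the images under $U^{\mathrm T}$ and $V^{\mathrm T}$ of the submitted vectors are supported in the groups fixed before the call. By Lemma 4.4, the answer depends only on the columns fixed once the call is processed. Every answer is therefore consistent with all later choices. In particular, the method must respect its budgets.

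Between fixing $t_k$ and fixing $t_{k+1}$, the method makes a factorization call or at least $Qm$ product calls. Since $F+B/(Qm)<N$, it stops before $t_{N+1}$ is fixed. We choose the remaining columns by the same rule, taking those of $V$ orthogonal to the returned point as well. That point then has $t_{N+1}=0$. By Lemma 4.3, it violates (1), which is a contradiction. ∎

Let $F_\nu^*(B)$ be the least $F$ for which some deterministic method is correct on $\mathcal P_\nu$ with at most $F$ factorization calls and $B$ product calls. Theorems 3.1 and 4.1 together give our main result.

**Theorem 4.2.** Fix $\omega,\Delta>0$ and $M\ge M_0(\omega,\Delta)$. Let $K$, $\epsilon_g>0$ and $\epsilon_R\in(0,\Delta/2]$ vary so that
$$K\to\infty,\qquad\epsilon_g\ln K\to0,\qquad\ln(\Delta/\epsilon_R)=K^{o(1)}.$$
If $\nu=1$, suppose also that $\kappa\ge K^3$ and $\ln\kappa=K^{o(1)}$. Then
$$F_\nu^*(K\epsilon_g^{-2})=(\nu+o(1))\,\frac{\omega(\Delta-\epsilon_R)}{\epsilon_g\ln K}.$$

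**Proof.** Fix $\eta\in(0,\frac1{250}]$, and note that $\epsilon_g\to0$.

For the upper bound, apply Theorem 3.1 with $e^{\nu\omega d}=K^{1-\eta}$. The number of product calls is at most $K^{1-\eta+o(1)}\epsilon_g^{-2}$, which is eventually within the budget. Hence, eventually,
$$F_\nu^*\le1+\frac{1+\eta}{1-\eta}\cdot\frac{\nu\omega(\Delta-\epsilon_R)}{\epsilon_g\ln K}.$$

For the lower bound, take $e^{\nu\omega d}=K^{1+\eta}$. The hypotheses of Theorem 4.1 eventually hold, and (14) gives
$$F_\nu^*\ge\frac{\nu\omega}{(1+\eta)\,\epsilon_g\ln K}\Bigl[\frac{\Delta-\epsilon_R}{1+8\eta}-\frac{288\,K^{-\eta}}{\eta^2\Delta}\Bigr]-1.$$
Divide both estimates by $\omega(\Delta-\epsilon_R)/(\epsilon_g\ln K)$, which tends to infinity. Pass to the limit, and then let $\eta\to0$. ∎

For fixed $\epsilon_R\le\Delta/2$ and $q>2$, Theorem 4.2 gives
$$F_2^*(\epsilon_g^{-q})\sim\frac{2\omega(\Delta-\epsilon_R)}{(q-2)\,\epsilon_g\ln(1/\epsilon_g)}\qquad\text{as }\epsilon_g\to0.$$
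On this class, the exponent in the solve count of [14] can thus be lowered from $2$ to $1$, and no polynomial budget of products lowers it further. If instead $K$ is a sufficiently large constant, Theorems 3.1 and 4.1, each used with a constant $d$, give $F_2^*(K\epsilon_g^{-2})=\Theta(\epsilon_g^{-1})$.

Our last result expresses the trade-off in a single cost unit.

**Corollary 4.1.** Suppose that a product call costs $1$ and a factorization call costs $\Lambda$. Let the hypotheses of Theorem 4.2 hold with $\nu=2$ and $K=\Lambda\epsilon_g$. The optimal worst-case cost of a correct deterministic method on $\mathcal P_2$ is
$$(2+o(1))\,\frac{\Lambda\,\omega(\Delta-\epsilon_R)}{\epsilon_g\ln(\Lambda\epsilon_g)}.$$

**Proof.** For the upper bound, apply Theorem 4.2 with $K/\ln^2K$ in place of $K$. The products then cost at most $\Lambda/(\epsilon_g\ln^2K)$, which is of lower order.

For the lower bound, consider a method of worst-case cost $W$. We may assume $W\le\Lambda/\epsilon_g$, since this quantity eventually exceeds the stated cost. The method then makes at most $K\epsilon_g^{-2}$ product calls and at most $W/\Lambda$ factorization calls. Thus $W\ge\Lambda F_2^*(K\epsilon_g^{-2})$. ∎

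## 5 Conclusion

We have identified the number of factorizations that deterministic methods need on implicitly constrained least-squares problems, under affine-invariant smoothness assumptions and in the regime of Theorem 4.2. The scaled gradient test limits the distance that the iterates must travel, and this distance determines the count. Refactorizing after a fixed displacement is asymptotically optimal, including the leading constant.

The lower bound has definite limits. It uses large dimensions and treats every access to the full Jacobian as a factorization call, so it does not address methods that exploit a known sparsity pattern. It also needs large level sets: if the initial level set has diameter at most $d$, as can happen with Tikhonov regularization, Algorithm 1 factorizes only once. Our examples do not keep $\|A^{-1}\|$ and $\|c''\|$ separately bounded as $d$ grows, and a better trade-off may be possible under such bounds. Finally, we have not matched the factor $\ln(\Delta/\epsilon_R)$ in the product count of Theorem 3.1, and the case of randomized methods remains open.
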